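# The Value of Stability Tests in Online Linear Quadratic Control with Offline Data: Tight Local Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller learned with the help of a simulator may destabilize the real plant. The algorithm of Bajaj, Jaiswal and Gupta for the linear quadratic regulator (LQR) prevents this by rejecting every gain $K$ that violates $\|A_*+B_*K\|\le\rho$ on the true plant. Each such test reveals a bit about the plant. We determine what $q$ exact tests are worth when the plant and the simulator lie in a small fixed ball around a known nominal system with $n$ states and $m$ inputs. The nominal system is assumed to have an invertible state matrix, a nonzero input matrix, an optimal closed loop of norm below $\rho$, and a Riccati solution that is not a multiple of the identity. Given a well-excited trajectory of length $S$ from a simulator within distance $M_\delta$ of the plant, the minimax regret after $T$ steps is, up to multiplicative and additive constants,
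$$\min\{\varepsilon^2T_q,\sqrt{T_q}\}+\log(1+\varepsilon^2T),\qquad \varepsilon^2=M_\delta^2+\frac1S,\quad T_q=4^{-q/(nm)}\,T.$$
No other yes/no questions can improve the first term, and no number of tests can remove the second. For $n\ge3$, we also construct singular systems near which unlimited tests leave regret of order at least $\min\{\varepsilon^2T,\sqrt T\}$.

## I. Introduction

Learning an LQR controller online costs regret of order $\sqrt T$ [2], [3]. Bajaj, Jaiswal and Gupta [1] seek to lower this cost with offline data from a similar system. For their Thompson sampling algorithm, TSOD-LQR, they state a Bayes regret bound of $\tilde{\mathcal O}(\sqrt{T/S}+M_\delta\sqrt T)$. It requires $S\ge T$ and a prior for which the sampling rule is the exact posterior.

Existing lower bounds do not say how far this result can be improved, because TSOD-LQR has a further source of information. It rejects all samples outside
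$$\mathcal Q=\{\theta:\ \operatorname{Tr}P(\theta)\le M_P,\ \|\theta\|_F\le M_\theta,\ \|A_*+B_*K(\theta)\|\le\rho\},$$
where $P(\theta)$ and $K(\theta)$ are the Riccati solution and the optimal gain. This set depends on the unknown plant $(A_*,B_*)$. Running the sampler therefore amounts to consulting, at least $T$ times, a supervisor who approves or rejects candidate gains. We ask what regret is possible with $q$ such consultations.

Without tests, square-root lower bounds appear in [3], [4]. Liu [5] gives lower bounds of order $\min\{Tr^2,\sqrt T\}$ and $\log(1+Tr^2)$ for affine families of radius $r$, and we claim no novelty for $q=0$. Polylogarithmic regret is known under suitable conditions when one system matrix is given [6] or when matrix-valued hints arrive periodically [7]. The closest bit count is due to Han, Kostina and Hassibi [8]. When the gain is computed remotely from a bit stream, they show that regret $T^\alpha$ requires $\frac{nm}2(1-\alpha)\log_2T-\mathcal O(1)$ bits. Our learner also observes and probes the plant, which changes both the answer and the proof.

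**Contributions:** The first three results are local, in a ball whose radius does not depend on $T$.

1. Under the conditions in the abstract, we prove matching upper and lower bounds in $T,S,M_\delta$ and $q$. For fixed $M_\delta>0$, every $nm$ tests halve the leading term until the regret reaches order $\log T$. Regret $T^\alpha$, $0<\alpha<\frac12$, takes $nm(\frac12-\alpha)\log_2T+\mathcal O(1)$ tests. If $M_P$ and $M_\theta$ are large enough, our tests are membership checks for $\mathcal Q$.
2. For $n\ge3$, we construct an example in which no algorithm attains the rate of [1] for all priors, even with unlimited tests.
3. Tests of the spectral radius give bounded regret with $\mathcal O(\log T)$ tests near every controllable system.
4. For fixed $M_\delta>0$ and $S\ge T$, TSOD-LQR itself has linear regret on every admissible plant whose set $\mathcal Q$ has an interior point.

Section II states the problem, and Section III describes the data and the tests. Section IV gives the algorithm, and Section V proves the bounds. Section VI contains the two negative examples, Section VII treats the spectral radius, and Section VIII concludes.

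**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Positive constants $c,C$ may change from line to line. They may depend on the nominal system, $Q,R,\rho$, the radius $r$ and the constant $C_0$ below. Unless stated otherwise, they do not depend on $T,S,M_\delta,q$ or the policy.

## II. Problem Formulation

### A. Classical LQR Design

Let $\theta_*=[A_*\ B_*]\in\mathbb R^{n\times(n+m)}$ and $z_t=(x_t,u_t)$. For known $Q,R\succ0$, the dynamics and cost are
$$x_{t+1}=\theta_*z_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\tag{1}$$
with $x_1=0$ and independent $w_t\sim\mathcal N(0,I)$. For stabilizable $\theta=[A\ B]$, the matrices $P=P(\theta)$ and $K=K(\theta)$ are the unique solution of
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0\tag{2}$$
for which $F=A+BK$ is stable. They are smooth in $\theta$. The optimal average cost is $J(\theta)=\operatorname{Tr}P$. Put $H=R+B^\top PB$. Since $A=(I+BR^{-1}B^\top P)F$, the matrix $F$ is invertible whenever $A$ is.

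Fix a stabilizable nominal system $\theta_0$, with matrices $P_0,K_0,F_0,H_0$. The *hidden directions*
$$\mathcal H=\{[-\Delta K_0\ \ \Delta]:\ \Delta\in\mathbb R^{n\times m}\}$$
leave $A+BK_0$ unchanged [3], [9]. Differentiating (2) along such a direction gives $dP=F_0^\top dP\,F_0$. Hence $dP=0$ and
$$dK=-H_0^{-1}\Delta^\top P_0F_0.\tag{3}$$

### B. Model and Problem Statement

Let $\mathcal B=\{\theta:\|\theta-\theta_0\|_F\le r\}$. Throughout, $r\le1$ is sufficiently small in terms of $\theta_0,Q,R,\rho$. Because $P_0-F_0^\top P_0F_0\succeq Q$, we may assume that for some $\gamma\in(0,1)$,
$$|P_0^{1/2}(A+BK(\theta'))x|\le\gamma|P_0^{1/2}x|\quad\text{for all }\theta,\theta'\in\mathcal B,\ x\in\mathbb R^n.\tag{4}$$

An *instance* is a plant $\theta_*\in\mathcal B$ and a simulator $\theta^{\rm sim}\in\mathcal B$ with $\|\theta_*-\theta^{\rm sim}\|_F\le M_\delta$, where $0\le M_\delta\le r$.

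Fix $\rho\in(0,1)$. In a *test*, the learner names a gain $K$ and is told whether $\|A_*+B_*K\|\le\rho$. Tests take no time and incur no cost. A policy $\pi$ is causal, may be randomized, and makes at most $q\in\{0,1,\dots,\infty\}$ adaptively chosen tests. It knows $\mathcal B,T,S,M_\delta$ and the offline data. Its regret is
$$\mathcal R(T,\pi)=\mathbb E\sum_{t=1}^T\big(c_t-J(\theta_*)\big).$$

**Assumption 1 (Nominal system).** (a) $A_0$ is invertible. (b) $B_0\ne0$ and $\|F_0\|<\rho$. (c) $P_0$ is not a multiple of $I$.

For example, this holds for $n\ge2$, identity costs, $A_0=\frac\rho2I$ and $B_0=[e_1\ 0\ \cdots\ 0]$.

**Problem 1.** Determine $\mathcal R^*=\inf_\pi\sup\mathcal R(T,\pi)$, where the supremum is over instances.

We use the abbreviations
$$d=nm,\quad \varepsilon^2=M_\delta^2+1/S,\quad T_q=4^{-q/d}T,\quad \Psi=\min\{\varepsilon^2T_q,\sqrt{T_q}\}.$$

## III. Offline Data and Stability Tests

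The offline data are $S\ge1$ transitions of $\xi_{s+1}=\theta^{\rm sim}y_s+w_s^{\rm sim}$, where $y_s=(\xi_s,v_s)$ and $\xi_1=0$. The noise is standard Gaussian and independent of the online noise. The inputs $v_s$ come from a causal rule that does not depend on the instance.

**Assumption 2 (Offline algorithm).** For all $\theta^{\rm sim}\in\mathcal B$, we have $\sum_s\mathbb E|y_s|^2\le C_0S$, and an estimate computed from the data satisfies $\mathbb E\|\hat\theta^{\rm sim}-\theta^{\rm sim}\|_F^4\le C_0/S^2$.

By (4) and Lemma 8 in the Appendix, this holds for $v_s=K_0\xi_s+g_s$ with independent $g_s\sim\mathcal N(0,I)$, using least squares projected onto $\mathcal B$. Assumption 2 is in force everywhere except in Section VI-B.

One test decides whether a given $\theta$ belongs to $\mathcal Q$. The converse also holds.

**Lemma 1.** Fix a bounded set of gains. If $M_P$ and $M_\theta$ are large enough, every test of a gain in this set is a membership check for $\mathcal Q$.

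*Proof.* Given $K$, put $P=\frac43(Q+K^\top RK)$, $B=-2P^{-1}K^\top R$ and $A=\frac12I-BK$. Then (2) holds with $F=\frac12I$, so $K=K([A\ B])$. These matrices are bounded when $K$ is. ∎

The next lemma, proved in the Appendix, shows that tests can measure all hidden directions.

**Lemma 2.** Suppose Assumption 1(a),(b) holds. There are $\kappa>0$, matrices $\bar K_i,Z_i$ and smooth functions $s_i:\mathcal B\to(-\kappa,\kappa)$, $1\le i\le d$, with two properties.

1. For $|y|\le\kappa$, the gain $\bar K_i+yZ_i$ passes the test on the plant $\theta$ if and only if $y\le s_i(\theta)$.
2. The derivative of $s=(s_1,\dots,s_d)$ at $\theta_0$ is injective on $\mathcal H$.

Thus comparing $s_i(\theta_*)$ with any real number costs at most one test.

## IV. Certainty Equivalence with Stability Tests (CEST-LQR) Algorithm

The algorithm first obtains a coarse estimate. It then spends all its tests on refining the thresholds $s_i(\theta_*)$, and learns the remaining coordinates in closed loop. Bisection is applied after the map $\varphi(y)=y/(1+|y|)$. This classical companding device [10] handles the tails of the coarse estimate without extra tests. The last stage follows the idea of estimating only what the feedback makes visible [5], [6].

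**Algorithm 1 (CEST-LQR, for finite $q$).**

1. Set $\sigma^2=\min\{\varepsilon^2,T_q^{-1/2}\}$, $\tau_j=2^j\lceil\sigma^{-2}\rceil$ and $b=\lfloor q/d\rfloor$.
2. If $\sigma=\varepsilon$, take the offline estimate. Otherwise apply $u_t=K_0x_t+g_t$, with independent $g_t\sim\mathcal N(0,I)$, for $\tau_0$ steps and take the least squares estimate of $\theta_*$. Let $\vartheta_0$ be the projection of the estimate onto $\mathcal B$.
3. For each $i$, let $Y_i=(s_i(\theta_*)-s_i(\vartheta_0))/\sigma$. Bisect $[-1,1]$ $b$ times to find a closed interval containing $\varphi(Y_i)$. Let $\varphi(\hat Y_i)$ be its point nearest to $0$, and set $\hat s_i=s_i(\vartheta_0)+\sigma\hat Y_i$.
4. For $j=0,1,\dots$, until time $T$:
   - Apply $u_t=K(\vartheta_j)x_t$ for $\tau_j$ steps.
   - Regress $x_{t+1}$ on $x_t$ over these steps to obtain $\hat F_j$.
   - Let $\vartheta_{j+1}$ minimize $\|A+BK(\vartheta_j)-\hat F_j\|_F+|s(\theta)-\hat s|$ over $\theta\in\mathcal B$.

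**Lemma 3.** Under Assumption 1(a),(b), every epoch $j$ that starts satisfies
$$\mathbb E\|\vartheta_j-\theta_*\|_F^2\le C\big(1/\tau_j+\sigma^24^{-q/d}\big).$$

*Proof.* By (4), $\sup_t\mathbb E|z_t|^4\le C$. Assumption 2 or Lemma 8 gives $\mathbb E\|\vartheta_0-\theta_*\|_F^4\le C\sigma^4$. This proves the case $j=0$, since $\tau_0\sigma^2\le3$. It also gives $\mathbb EY_i^4\le C$.

The point $\hat Y_i$ lies between $0$ and $Y_i$, where $\varphi'\ge(1+|Y_i|)^{-2}$. Hence $|\hat Y_i-Y_i|\le2^{1-b}(1+|Y_i|)^2$, and
$$\mathbb E|\hat s-s(\theta_*)|^2\le C\sigma^24^{-b}.\tag{5}$$

Apply Lemma 7 in the Appendix with $\Lambda=s$. The definition of $\vartheta_{j+1}$ and the triangle inequality give
$$\|\vartheta_{j+1}-\theta_*\|_F\le C\|\hat F_j-A_*-B_*K(\vartheta_j)\|_F+C|\hat s-s(\theta_*)|.$$
The left side is also at most $2r$. Lemma 8 and (5) finish the proof. ∎

## V. Regret Analysis

All the bounds are obtained from the deviations $\tilde u_t=u_t-K(\theta_*)x_t$. The following lemma is proved in the Appendix.

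**Lemma 4.** For every policy and instance,
$$c\sum_{t<T}\mathbb E|\tilde u_t|^2-C\le\mathcal R(T,\pi)\le C\sum_{t\le T}\mathbb E|\tilde u_t|^2,\tag{6}$$
$$\mathbb E|x_t|^2\le C\Big(1+\sum_{k<t}\gamma^{t-k}\,\mathbb E|\tilde u_k|^2\Big).\tag{7}$$

### A. Upper Bound

**Theorem V.1.** Under Assumption 1(a),(b), Algorithm 1 has regret at most $C(1+\Psi+\log(1+\varepsilon^2T))$ on every instance.

*Proof.* Exploration occurs only if $\sigma^{-2}=\sqrt{T_q}=\Psi$. It then contributes at most $C(1+\Psi)$ to the right side of (6).

Suppose that epoch $j$ runs for $\tau_j'\le\tau_j$ steps. Condition on its start and use (4), the boundedness of $\mathcal B$, and $\mathbb E|x_t|^2\le C$. Its contribution is at most
$$C\tau_j'\,\mathbb E\|\vartheta_j-\theta_*\|_F^2+C\le C\big(1+\tau_j'\sigma^24^{-q/d}\big).$$
There are at most $1+\log_2(1+\sigma^2T)$ epochs, and $T\sigma^24^{-q/d}=\Psi$. ∎

For $q=\infty$, run the algorithm with $d\lceil\log_2T\rceil$ tests to obtain the same bound.

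### B. Lower Bound for Arbitrary Questions

Both lower bounds draw the plant from a prior supported within distance $h\le c_0\varepsilon$ of $\theta_0$, where $c_0$ is a small constant. The simulator is chosen as follows.

- If $M_\delta\ge S^{-1/2}$, it is $\theta_0$, so the offline data do not depend on the plant.
- Otherwise it equals the plant, and then $S\le h^{-2}$.

In both cases we obtain an instance. With expectations that include the prior, put
$$\Gamma=1+\sum_{t<T}\mathbb E|\tilde u_t|^2.$$
By Lemma 4, the Bayes regret is at least $c\Gamma-C$. We may assume that $\Gamma<\infty$, and then
$$\sum_{k\le t}\mathbb E|z_k|^2\le C(t+\Gamma)\qquad(t<T).\tag{8}$$

**Theorem V.2.** Suppose Assumption 1(a) holds. Replace the tests by $q$ arbitrary, adaptively chosen yes/no questions about the instance. For the uniform prior on the ball of radius $h=c_0\varepsilon$ about $\theta_0$, every policy has Bayes regret at least $c\Psi-C$.

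The setting resembles source coding with side information [11], except that the learner buys its side information with regret. The proof compares two volumes. It uses the regression of inputs on states from [3] and a standard Gaussian mixture bound.

*Proof.* We may assume that $q$ is finite, $T$ exceeds a large constant, $h^2T\ge1$ and $\Gamma\le\sqrt T$. In every other case, either $\Psi\le C$ or $\Gamma\ge\Psi$.

The *record* consists of all random seeds, the offline states, $x_1,\dots,x_T$, and the answers padded to length $q$. It determines the inputs. Sums over $t$ run over $t<T$. Let $X=\sum x_tx_t^\top$. Let $G=\sum z_tz_t^\top$, with $\sum_s y_sy_s^\top$ added if the simulator equals the plant.

By Markov's inequality, (8) and Lemma 8, there is an event $\mathcal E$ of probability at least $1/2$ on which
$$\sum|\tilde u_t|^2\le C\Gamma,\qquad cTI\preceq X\preceq CTI,\qquad\Big\|\sum w_tx_t^\top\Big\|_F^2\le CT,$$
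and the offline part of $G$ has norm at most $Ch^{-2}$. This event is determined by the plant and the record.

*Step 1: Small regret confines the plant to a small volume.* Put
$$\hat K=\Big(\sum u_tx_t^\top\Big)X^{-1},\qquad\hat F=\Big(\sum x_{t+1}x_t^\top\Big)X^{-1}.$$
Then $\hat K-K(\theta_*)=(\sum\tilde u_tx_t^\top)X^{-1}$ and $\hat F-A_*-B_*\hat K=(\sum w_tx_t^\top)X^{-1}$. The first matrix has squared Frobenius norm at most $\sum|\tilde u_t|^2/\lambda_{\min}(X)$. So on $\mathcal E$,
$$\|K(\theta_*)-\hat K\|_F^2\le C\Gamma/T,\qquad\|A_*+B_*\hat K-\hat F\|_F^2\le C/T.$$

In particular, $\hat K$ is close to $K_0$, because $r$ is small and $T$ is large. By (3) and the invertibility of $F_0$, Lemma 7 applies with $\Lambda=K(\cdot)$. Thus $\theta\mapsto(A+B\hat K,K(\theta))\in\mathbb R^{n^2}\times\mathbb R^d$ has a Lipschitz inverse on its image. For each record, the plants for which $\mathcal E$ holds therefore have volume at most
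$$\mathsf V=C\,T^{-n^2/2}(\Gamma/T)^{d/2}.$$

*Step 2: Small regret limits the likelihood.* The change of variables $(x_t,u_t)\mapsto(x_t,\tilde u_t)$ has determinant one and bounded norm. Hadamard's inequality in the new variables gives, on $\mathcal E$,
$$\det(I+h^2G)\le\mathsf D:=C(h^2T)^n(1+h^2\Gamma)^m.$$

For a fixed record, let $L(\theta)$ be the product of the Gaussian transition densities, offline and online. Let $\bar L$ be its average over $\theta\sim\mathcal N(\theta_0,h^2I)$. Then $L(\theta)/\bar L$ is the ratio of the posterior density to this Gaussian prior density. The posterior has $n$ independent Gaussian rows, each with precision $h^{-2}I+G$. Bounding its density by its maximum gives
$$L(\theta)\le e^{1/2}\det(I+h^2G)^{n/2}\,\bar L\qquad\text{for }\|\theta-\theta_0\|_F\le h.$$

*Step 3: Counting the answers.* Under $\theta$, the density of the record is $L(\theta)$ times the indicator that its answers are correct. For any fixed seeds and answer string, $\bar L$ integrates to one over the states. There are $2^q$ answer strings, and the uniform prior has density $Ch^{-n^2-d}$. Hence
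$$\frac12\le\mathbb P(\mathcal E)\le C\,2^q\,h^{-n^2-d}\,\mathsf D^{n/2}\,\mathsf V\le C\,2^q\left(\frac{\Gamma(h^{-2}+\Gamma)}{T}\right)^{d/2}.$$
The factors coming from the $n^2$ visible coordinates have cancelled. Thus $\Gamma(h^{-2}+\Gamma)\ge cT_q$, which gives $\Gamma\ge c\Psi$. ∎

**Remark 1.** The usual hard instances lie within distance $T^{-1/4}$ of a known system [3], [5]. They cannot give the correct dependence on $q$. At $\varepsilon=T^{-1/4}$, Theorem V.1 yields regret $\mathcal O(4^{-q/d}\sqrt T+\log T)$, whereas the leading term on a fixed ball is $2^{-q/d}\sqrt T$.

### C. Lower Bound for Unlimited Tests

For orthogonal $O$, the plants $\theta$ and $O\theta$ give the same answer to every test. They also have the same set $\mathcal Q$. For a skew-symmetric matrix $\Omega$, define
$$K'_\Omega=\frac{d}{da}K(e^{a\Omega}\theta_0)\Big|_{a=0}.$$

**Lemma 5.** Under Assumption 1, $K'_\Omega\ne0$ for some skew-symmetric $\Omega$.

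The proof is in the Appendix. The next argument uses the van Trees method [12], as do [4], [5].

**Theorem V.3.** Let $\theta_0$ be stabilizable, and suppose $K'_\Omega\ne0$ for some skew-symmetric $\Omega$. For every $q\le\infty$,
$$\mathcal R^*\ge c\log(1+\varepsilon^2T)-C.$$
If also $\Omega F_0=0$, then $\mathcal R^*\ge c\min\{\varepsilon^2T,\sqrt T\}-C$. Both bounds hold for the Bayes regret under suitable priors.

*Proof.* Scale $\Omega$ so that $\|\Omega\theta_0\|_F=1$. Let $\theta_*=e^{a\Omega}\theta_0$, where $a$ has density $h^{-1}\cos^2(\pi a/(2h))$ on $[-h,h]$. The answers to the tests do not depend on $a$, so the policy is equivalent to one without tests.

Let $\ell_t$ be the $a$-derivative of the logarithm of the joint density of $a$ and the data up to $x_t$. The transition scores are martingale differences, and the prior has Fisher information $\pi^2/h^2$. Therefore
$$1\le\mathcal I_t:=\mathbb E\ell_t^2\le Ch^{-2}+\sum_{k<t}\mathbb E|\Omega\theta_0z_k|^2.\tag{9}$$

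Put $D_t=\mathbb E|\tilde u_t|^2$ and $\bar D_t=\sum_{k<t}\gamma^{t-k}D_k$. Suppose that $2\le t<T$ and $\bar D_t\le1$. By (7), $\mathbb P(|x_t|\le C_1)\ge3/4$ for a constant $C_1$. Since $x_t$ contains the fresh noise $w_{t-1}$, we also have $\mathbb P(|K'_\Omega x_t|\ge c_1)\ge3/4$. Neither constant depends on $c_0$.

Let $\phi=K'_\Omega x_t\mathbf 1\{|x_t|\le C_1\}$. Integration by parts in $a$, with the data fixed, gives
$$\mathbb E[\phi^\top\tilde u_t\,\ell_t]=\mathbb E\big[\phi^\top\partial_aK(e^{a\Omega}\theta_0)\,x_t\big]\ge c_1^2/2-Ch\ge c,$$
provided $c_0$ is small. Since $\phi$ is bounded, Cauchy–Schwarz yields $D_t\ge c/\mathcal I_t$. Hence $D_t+\bar D_t\ge c/\mathcal I_t$ whether or not $\bar D_t\le1$. Summing over $t$,
$$\Gamma\ge c\sum_{t=2}^{T-1}1/\mathcal I_t.\tag{10}$$

For the first claim, take $h=c_0\varepsilon$. By (8) and (9), $\mathcal I_t\le C(h^{-2}+\Gamma+t)$. Thus
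$$\Gamma\ge c\log\frac{h^{-2}+\Gamma+T}{h^{-2}+\Gamma+2}\ge c\log\frac{1+h^2T}{4\Gamma}.$$
Since $\log(4\Gamma)\le4\Gamma$, the claim follows.

For the second claim, take $h=\min\{c_0\varepsilon,T^{-1/4}\}$. Now $\Omega\theta_0z_k=\Omega B_0(u_k-K_0x_k)$ and $|u_k-K_0x_k|\le|\tilde u_k|+Ch|x_k|$. Since $h^2T\le h^{-2}$, we get $\mathcal I_t\le C(h^{-2}+\Gamma)$. Then (10) gives $\Gamma(h^{-2}+\Gamma)\ge c(T-2)$, which proves the claim. ∎

### D. The Minimax Regret

**Theorem V.4.** Suppose Assumptions 1 and 2 hold and $r$ is sufficiently small. For all $T,S\ge1$, $0\le M_\delta\le r$ and $q\le\infty$,
$$c\big(\Psi+\log(1+\varepsilon^2T)\big)-C\le\mathcal R^*\le C\big(1+\Psi+\log(1+\varepsilon^2T)\big).$$

*Proof.* The upper bound is Theorem V.1. For the lower bound, average the bounds of Theorems V.2 and V.3, using Lemma 5. ∎

**Corollary 1.** Under the same assumptions, fix $M_\delta\in(0,r]$ and $0<\alpha<1/2$. The following hold as $T\to\infty$, for any amount of offline data.

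1. Regret $\mathcal O(T^\alpha)$ is attainable if and only if $q\ge nm(\frac12-\alpha)\log_2T-\mathcal O(1)$.
2. Regret $\mathcal O(\log T)$ is attainable if and only if $q\ge nm(\frac12\log_2T-\log_2\log T)-\mathcal O(1)$.
3. Regret $o(\log T)$ is not attainable.

*Proof.* Since $\varepsilon\ge M_\delta$, the quantity $\Psi$ differs from $2^{-q/d}\sqrt T$ by at most $M_\delta^{-2}$. Apply Theorem V.4. ∎

## VI. Two Negative Examples

### A. A System on Which Tests Cannot Remove the Square Root

Let $n\ge3$, $m\ge1$, $Q=I$ and $R=I$. With $f=e_1+e_2$, take
$$A_0=\tfrac\rho2\,e_1f^\top,\qquad B_0=[e_3\ 0\ \cdots\ 0],\qquad\Omega=e_3e_2^\top-e_2e_3^\top.$$
Equations (2) hold with $K_0=0$, $F_0=A_0$ and $P_0=I+\mu ff^\top$, where $\mu=\rho^2/(4-\rho^2)$. Also $\|F_0\|=\rho/\sqrt2$. So nearby plants belong to their own sets $\mathcal Q$ when $M_P$ and $M_\theta$ are large.

We have $\Omega F_0=0$, so $\Omega\theta_0$ is the hidden direction with $\Delta=\Omega B_0$. The first row of $\Delta^\top P_0F_0$ is $-\frac\rho2\mu f^\top\ne0$. By (3), $K'_\Omega\ne0$. Theorem V.3 gives
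$$\mathcal R^*\ge c\min\{\varepsilon^2T,\sqrt T\}-C\qquad\text{even for }q=\infty.$$

At $S=T$ and $M_\delta=T^{-1/4}$, this is of order $\sqrt T$, while the rate in [1] is $\tilde{\mathcal O}(T^{1/4})$. That rate therefore cannot be extended to all priors by any algorithm. The example also shows that Assumption 1(a) cannot be dropped from Theorem V.1.

### B. Regret of TSOD-LQR on a Fixed Plant

With rejection sampling, TSOD-LQR applies $u_t=K(\tilde\theta_t)x_t$, where $\tilde\theta_t$ has density proportional to
$$\exp\Big(-\|(\theta-\hat\theta_t)V_t^{1/2}\|_F^2/(2\beta_t^2)\Big)\,\mathbf 1\{\theta\in\mathcal Q\}.\tag{11}$$
Here $U_S=\sum_sy_sy_s^\top$, $V_t=U_S+\sum_{k<t}z_kz_k^\top$ and $\beta_t\ge M_\delta\|U_S\|^{1/2}$.

We use two facts from [1], whose confidence parameters are $\delta_1$ and $\delta_2$. Its Assumption 2 gives $U_S\succeq cSI$ for large $S$, with probability at least $1-\delta_1$. Its Theorem IV.1 gives $\|(\hat\theta_t-\theta_*)V_t^{1/2}\|_F\le\beta_t$ with probability at least $1-\delta_1-\delta_2$.

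**Theorem VI.1.** Fix $M_\delta>0$ and a plant $\theta_*\in\mathcal Q$ such that $\mathcal Q$ has an interior point. Suppose that Assumption 2 of [1] holds, $\delta_1+\delta_2\le1/8$ and $S\ge T$. Then TSOD-LQR has regret at least $cT-C$. The constants may depend on the plant, $\mathcal Q$, $M_\delta$ and the constants of that assumption, but not on $T$ or $S$.

*Proof.* We may assume that $T$ is large. All applied gains are bounded and pass the test, so $\sum_{k\le T}\mathbb E|z_k|^2\le CT$. Fix $2\le t\le T$. With probability at least $1/2$, both facts above hold and $\sum_{k<t}|z_k|^2\le CT$.

On this event, $\|V_t\|\le C\|U_S\|\le C\beta_t^2$, so the exponent in (11) is bounded on $\mathcal Q$. The conditional law of $\tilde\theta_t$ is then at least $c$ times the uniform law on $\mathcal Q$. Consequently, the conditional mean of $|\tilde u_t|^2$ is at least $c\,x_t^\top Wx_t$, where
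$$W=\int_{\mathcal Q}(K(\theta)-K(\theta_*))^\top(K(\theta)-K(\theta_*))\,d\theta.$$

Formula (3), applied at any system with $A\ne0$, shows that $K$ is not constant on an open set. Thus $W\ne0$. The fresh noise in $x_t$ gives $\mathbb P(x_t^\top Wx_t\ge c)\ge3/4$. Hence $\mathbb E|\tilde u_t|^2\ge c$. The claim follows from (6), whose proof applies to any fixed stabilizable plant. ∎

**Remark 2.** The Bayes bound of [1] is conditional on its exact-posterior assumption. Theorem VI.1 shows that it has no counterpart for a fixed plant.

## VII. Extension to Spectral-Radius Tests

Suppose instead that a test reports whether the spectral radius of $A_*+B_*K$ is at most $\rho$, where now $0<\rho\le1$. Such tests measure every direction.

**Lemma 6.** If $(A_0,B_0)$ is controllable, the first property in Lemma 2 holds for these tests with $n(n+m)$ functions $s_i$ whose joint derivative at $\theta_0$ is invertible.

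**Theorem VII.1.** Suppose $(A_0,B_0)$ is controllable, Assumption 2 holds and $r$ is sufficiently small. With $q<\infty$ spectral-radius tests,
$$\mathcal R^*\le C\min\Big\{1+\Psi+\log(1+\varepsilon^2T),\ \ \varepsilon^2T\,4^{-q/(n(n+m))}\Big\}.$$
If $A_0$ is invertible, then also $\mathcal R^*\ge c\Psi-C$.

*Proof.* Some $d$ of the functions in Lemma 6 have a joint derivative that is injective on $\mathcal H$. With these functions, the proofs of Lemma 3 and Theorem V.1 are unchanged.

For the second upper bound, start from the projected offline estimate. Run step 3 of Algorithm 1 on all $n(n+m)$ functions, with $\sigma=\varepsilon$ and $b=\lfloor q/(n(n+m))\rfloor$. Let $\vartheta$ minimize $|s(\theta)-\hat s|$ over $\mathcal B$. By (5) and the inverse function theorem, $\mathbb E\|\vartheta-\theta_*\|_F^2\le C\varepsilon^24^{-b}$. Apply $K(\vartheta)$ at all times and use (4) and (6).

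The lower bound is Theorem V.2. ∎

Thus $\lceil\frac12n(n+m)\log_2T\rceil$ such tests give bounded regret. For controllable systems, the logarithmic floor in Theorem V.4 is caused by the use of the operator norm in $\mathcal Q$.

## VIII. Conclusion

Near a nominal system satisfying Assumption 1, we determined the order of the minimax regret as a function of the horizon, the offline sample size, the dissimilarity and the number of tests. For fixed dissimilarity, the tests behind the sampler of [1] allow the rate $M_\delta\sqrt T$ to be improved to $\log T$, and no further. Our constants depend on the nominal system and its dimensions. When only Assumption 1(c) fails, as it does for $n=1$, the bounds differ by an additive logarithm. Global guarantees and noisy tests are not treated here.

## Appendix

### A. Proof of Lemma 2

Let $f(\theta,K)=\|A+BK\|$. Call $\bar K$ *regular* if $f$ is smooth near $(\theta_0,\bar K)$, equals $\rho$ at that point, and has a positive derivative along some gain direction $Z$. For a regular gain, the implicit function theorem gives a threshold function with the first property. Its differential at $\theta_0$ is a nonzero multiple of $\partial_\theta f(\theta_0,\bar K)$. Since $\dim\mathcal H=d$, it suffices to show that no nonzero hidden direction is annihilated by all these differentials.

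Take a unit vector $v$ and $\eta\in\mathbb R^m$ such that $u=F_0v+B_0\eta$ has norm $\rho$. Then $u^\top B_0\eta=\rho^2-u^\top F_0v>0$. Put
$$g=\frac{\rho^2v-F_0^\top u}{u^\top B_0\eta},\qquad Z=\eta g^\top,\qquad M=F_0+B_0Z.$$
We have $g^\top v=1$, $Mv=u$ and $M^\top u=\rho^2v$. On the hyperplane $g^\perp$, the matrix $M$ agrees with $F_0$, whose norm is below $\rho$. So $\rho$ is the largest singular value of $M$, and it is simple.

The differential of the norm at $M$ is $u^\top(dM)v/\rho$. Along the gain direction $Z$ it equals $u^\top B_0\eta/\rho>0$, so $K_0+Z$ is regular. Along the hidden direction given by $\Delta$ it equals $u^\top\Delta\eta/\rho$.

Suppose this vanishes for all such pairs. Fix any unit $v$ and any $\eta$ with $B_0\eta\ne0$. The equation $|F_0v+yB_0\eta|=\rho$ has a positive root and a negative root. Both satisfy $(F_0v+yB_0\eta)^\top\Delta\eta=0$, so $v^\top F_0^\top\Delta\eta=0$. Such $\eta$ are dense and $F_0$ is invertible. Therefore $\Delta=0$. ∎

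### B. Proof of Lemma 4

Write $P,H,J$ for the quantities of $\theta_*$. Iterating $x_{t+1}=(A_*+B_*K(\theta_*))x_t+B_*\tilde u_t+w_t$ and using (4) gives
$$|x_t|\le C\sum_{k<t}\gamma^{t-k}(|\tilde u_k|+|w_k|).$$
Cauchy–Schwarz yields (7).

If the expected cost is infinite, (7) shows that the right side of (6) is infinite too. Assume that it is finite. Let $\mathcal R_k$ be the regret of the first $k$ steps, and let $E_k=\sum_{t\le k}\mathbb E\,\tilde u_t^\top H\tilde u_t$. Completing the square with (2) and telescoping gives
$$\mathcal R_k=E_k-\mathbb E\,x_{k+1}^\top Px_{k+1}.$$
This proves the upper bound in (6).

Choose $\omega\in(0,1]$ with $Q\succeq\omega P$. Then
$$\mathcal R_{k+1}\ge\mathcal R_k+\omega\,\mathbb E\,x_{k+1}^\top Px_{k+1}-J=(1-\omega)\mathcal R_k+\omega E_k-J.$$
By induction, $\mathcal R_k\ge-J/\omega$. One more application gives $\mathcal R_T\ge\omega E_{T-1}-J/\omega$. ∎

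### C. Proof of Lemma 5

Let $X$ be the derivative at $a=0$ of $e^{-a\Omega}P(e^{a\Omega}\theta_0)e^{a\Omega}$. Differentiating (2) gives
$$X-F_0^\top XF_0=P_0\Omega-\Omega P_0,\qquad K'_\Omega=-H_0^{-1}B_0^\top XF_0.\tag{12}$$
The first equation determines $X$ from $\Omega$. Since $F_0$ is invertible, it suffices to find a solution pair with $XB_0\ne0$.

Let $\Pi$ be the orthogonal projection onto one eigenspace of $P_0$. By Assumption 1(c), $\Pi\ne I$. The map
$$\mathcal D(Y)=\Pi Y\Pi+(I-\Pi)Y(I-\Pi)$$
does not increase the nuclear norm. Write a nonzero column of $B_0$ as $b_1u+b_2v$, with unit vectors $u\in\operatorname{range}\Pi$ and $v\in\ker\Pi$. Since $\|F_0\|<1$, the contraction principle gives a symmetric $X$ with
$$X=uv^\top+vu^\top+\mathcal D(F_0^\top XF_0).$$

The matrix $Y=X-F_0^\top XF_0$ satisfies $\mathcal D(Y)=0$. In an eigenbasis of $P_0$ with eigenvalues $p_i$, set $\Omega_{ij}=Y_{ij}/(p_i-p_j)$ when $p_i\ne p_j$, and $\Omega_{ij}=0$ otherwise. Then $\Omega$ is skew-symmetric and the first equation in (12) holds.

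Suppose $X(b_1u+b_2v)=0$. Applying $\Pi$ and $I-\Pi$ gives
$$b_1\mathcal D(X)u=-b_2u,\qquad b_2\mathcal D(X)v=-b_1v.$$
So $b_1$ and $b_2$ are both nonzero. The plane spanned by $u,v$ is invariant under both $X$ and $\mathcal D(X)$, and the two matrices agree on its orthogonal complement. On the plane, $X$ is the rank-one matrix
$$\begin{pmatrix}-b_2/b_1&1\\1&-b_1/b_2\end{pmatrix},$$
which has the same nuclear norm as its diagonal part. Hence
$$\|X\|_*=\|\mathcal D(X)\|_*=\|\mathcal D(F_0^\top XF_0)\|_*\le\|F_0\|^2\|X\|_*.$$
This forces $X=0$, contradicting $u^\top Xv=1$. ∎

### D. Proof of Lemma 6

Define regular gains as in Appendix A, with the spectral radius in place of the norm. Suppose that a direction $[\delta A\ \ \delta B]$ is annihilated by the differentials at all regular gains. We must show that it is zero.

Fix $\eta$ with $B_0\eta\ne0$. Heymann's lemma [13] states that $(A_0+B_0K_1,B_0\eta)$ is controllable for some $K_1$. By pole placement, we may take $A_0+B_0K_1$ nilpotent. Restrict to gains $K_1+\eta k^\top$. After dividing by $\rho$ and changing basis, the closed loop is the companion matrix of an arbitrary real monic polynomial $\chi$ of degree $n$.

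At a simple root $z$, the right eigenvector is $v(z)=(1,z,\dots,z^{n-1})$. The left eigenvector $\ell$ is the coefficient vector of $\chi(\lambda)/(\lambda-z)$. In these coordinates $k^\top v(z)=z^n$, so the perturbation of the closed loop maps $v(z)$ to
$$p(z)=(p_0(z),\dots,p_{n-1}(z)).$$
Here the $p_j$ are real polynomials of degree at most $n$ that do not depend on $\chi$. Their coefficients are the entries of the transformed $\delta A+\delta BK_1$ and $\delta B\eta$. The root moves by $\delta z=\ell^\top p(z)/\ell^\top v(z)$.

Below, $\psi$ ranges over real monic polynomials of the appropriate degree with all roots in the open unit disk. The resulting gains are regular, because their dominant roots are simple and can be moved radially by feedback.

First take $\chi=(\lambda\mp1)\psi$. The coefficient vectors of these $\psi$ span $\mathbb R^n$, so $p(\pm1)=0$. For $n=1$, this gives $p=0$. For $n\ge2$, write $p_j=(z^2-1)r_j$ with $\deg r_j\le n-2$.

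Next take $\chi=(\lambda-z)(\lambda-\bar z)\psi$ with $z$ nonreal and $|z|=1$. Then
$$\frac{\delta z}{z}=\frac{\sum_{j=0}^{n-2}\psi_ja_j(z)}{\psi(z)},\qquad a_j=r_{j+1}-r_j/z.$$
The real part is zero. Hence the quadratic form $\operatorname{Re}\sum_{j,l}\psi_j\psi_l\,a_j(z)z^{-l}$ vanishes on an open set of monic $\psi$, and so vanishes identically.

Its diagonal coefficients give $a_j(z)=i\alpha_jz^j$ with real $\alpha_j$. Its adjacent off-diagonal coefficients give $(\alpha_j-\alpha_{j+1})\operatorname{Im}z=0$. Thus $a_j=z^ja_0$ as Laurent polynomials, and $a_0$ is purely imaginary on the unit circle.

Each $a_j$ has exponents between $-1$ and $n-2$. Taking $j=n-2$ shows that $a_0$ is a real combination of $1$ and $1/z$. Being purely imaginary on the circle, it is zero. Therefore $r_j=zr_{j+1}$ for all $j$, and $r_0=z^{n-1}r_{n-1}$. The degree bound forces $p=0$.

We conclude that $\delta B\eta=0$ and $\delta A+\delta BK_1=0$. The admissible $\eta$ are dense, so $\delta B=0$, and then $\delta A=0$. ∎

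### E. Additional Lemmas

**Lemma 7.** Let $\Lambda$ be smooth near $\theta_0$, with derivative at $\theta_0$ injective on $\mathcal H$. For $\theta,\theta'$ near $\theta_0$ and $K$ near $K_0$,
$$\|\theta-\theta'\|_F\le C\big(\|A-A'+(B-B')K\|_F+|\Lambda(\theta)-\Lambda(\theta')|\big).$$

*Proof.* The derivative of $\theta\mapsto(A+BK,\Lambda(\theta))$ is injective at $\theta=\theta_0$, $K=K_0$. Nearby derivatives differ from it by at most half its smallest singular value. Integrate along the segment from $\theta'$ to $\theta$. ∎

**Lemma 8.** Let $k\in\{2,4\}$, and let $\zeta_t$ and $w_{t-1}$ be adapted to a filtration $(\mathcal G_t)$. Given $\mathcal G_t$, suppose that $w_t\sim\mathcal N(0,I)$ and that $\zeta_{t+1}$ is Gaussian with a fixed covariance $\Sigma\succ0$. If $\sum_{t\le\tau}\mathbb E|\zeta_t|^k\le C\tau$, then $X=\sum_{t\le\tau}\zeta_t\zeta_t^\top$ and $Y=\sum_{t\le\tau}w_t\zeta_t^\top$ satisfy
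$$\mathbb P(\lambda_{\min}(X)<c\tau)\le C\tau^{-k/2},\qquad\mathbb E\|Y\|_F^k\le C\tau^{k/2}.$$
Consequently, the least squares error satisfies $\mathbb E\min\{1,\|YX^{-1}\|_F\}^k\le C\tau^{-k/2}$, where the minimum is $1$ for singular $X$.

*Proof.* For martingale differences $N_t$, the Burkholder and Hölder inequalities give
$$\mathbb E\Big\|\sum_{t\le\tau}N_t\Big\|_F^k\le C\tau^{k/2-1}\sum_{t\le\tau}\mathbb E\|N_t\|_F^k.$$
This bounds $Y$. For $t\ge2$, write $\zeta_t=\mu_t+\nu_t$ with $\mu_t=\mathbb E[\zeta_t\mid\mathcal G_{t-1}]$. Then
$$X\succeq(\tau-1)\Sigma+\sum_{t=2}^\tau\big(\nu_t\nu_t^\top-\Sigma+\mu_t\nu_t^\top+\nu_t\mu_t^\top\big).$$
The last sum is a martingale with $k$th moment at most $C\tau^{k/2}$. Markov's inequality gives the bound on $X$. The final claim follows by splitting on the event $\lambda_{\min}(X)\ge c\tau$. ∎
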